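# Graphic Lasso: The minimax separation rate for clustering sparse precision matrices

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy

There are $K$ independent categories, divided into $r\ge2$ groups by labels $z_k\in[r]$ with membership matrix $\boldsymbol U$. Category $k$ supplies $n_k$ independent draws from $\mathcal N_p(0,(\Theta^{z_k})^{-1})$, whose uncentred sample covariance is $S^k$. Hu [1] estimates the groups by solving

$$\min_{z,\{\Theta^l\}}\ \sum_{k=1}^K\Big(\langle S^k,\Theta^{z_k}\rangle-\log\det\Theta^{z_k}\Big)\quad\text{over distinct }\Theta^l\succ0\text{ with fewer than }b\text{ nonzero entries.}\tag{1}$$

For bounded spectra, Theorem 1.1 of [1] states that

$$\mathbb P(MCR\ge\epsilon)\le C\exp\{-cn\epsilon^2\delta^2/(Krb)^2\},\qquad \epsilon\in[0,1].\tag{2}$$

The gap $\delta$ is positive only if every two groups differ in all $p^2$ covariance entries.

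We find the separation that the problem requires, up to constants. Suppose that the spectra are bounded, every group has at least $m$ members, and any two precision matrices differ in at most $q$ entries and by at least $\Delta$ in Frobenius norm. For $t\ge3\log(eK/m)$, the critical order of $n\Delta^2$ for misclassifying less than a fraction $e^{-t}$ of the categories, with probability $1-e^{-t}$, is

$$\psi(t)=t+\frac qm\log\Big(1+\frac{p\sqrt{mt}}q\Big).\tag{3}$$

Theorem 1.1 proves sufficiency, with no further relation between $n,p,K,r$. Theorem 1.2 proves necessity when $q\ge8$, $K\ge2rm$ and $r$ is at most exponential in $\min(p,q)$. It covers every separation up to the largest possible order, $\Delta^2\asymp\min(p,q)$.

The estimator is new, and it uses an exhaustive search. A change of estimator is unavoidable, since (1) may have no minimizer. Proposition 1.3 shows this, and also strengthens (2) for (1) itself.

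### Notations

1. $\Sigma^l=(\Theta^l)^{-1}$ and $n=\min_kn_k$. The integer $m\ge1$ is a lower bound on the group sizes.
2. $\|A\|$ is the operator norm and $|A|_0$ the number of nonzero entries. For an integer $1\le q\le p^2$, $\|A\|_{(q)}^2$ is the sum of the $q$ largest squared entries.
3. $\Delta=\min_{l\ne l'}\|\Theta^l-\Theta^{l'}\|_F$ and $\delta_q=\min_{l\ne l'}\|\Sigma^l-\Sigma^{l'}\|_{(q)}^2$. The gap in (2) is $\delta=\min_{l\neq l'}\min_{i,j}(\Sigma^l_{ij}-\Sigma^{l'}_{ij})^2$, so $\delta_q\ge q\delta$.
4. $\ell=\ell(\hat{\boldsymbol U},\boldsymbol U)$ is the number of misclassified categories, minimized over permutations of the $r$ labels.
5. $MCR=\max_{l,\,a\ne a'}\min\{D_{al},D_{a'l}\}$, where $D_{al}=|\{k:z_k=a,\hat z_k=l\}|$. We have $MCR\le\ell$, and the two vanish together.
6. $\Psi(v)=v+q\log(1+p\sqrt v/q)$, so that $\psi(t)=\Psi(mt)/m$. This function is increasing, and $\Psi(xv)\le x\Psi(v)$ for $x\ge1$.
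7. $KL$, $\chi^2$ and $W_2$ denote the usual divergences and the quadratic Wasserstein distance. $\Phi$ is the standard normal distribution function.

The closest earlier guarantees for precision matrices pass through parameter estimation. Hao et al. [2] bound the estimation error of a penalized EM method for mixtures of graphical models. Cai and Zhang [3] obtain the optimal excess risk, up to logarithms, for classification from labelled data with a sparse precision difference of bounded Frobenius norm. Even with labels, their estimation bound reaches accuracy $\Delta$ only when $mn\Delta^2\gtrsim q\log p$, and (3) can be much less demanding.

For isotropic location mixtures, Even, Giraud and Verzelen [4] found the counterpart of the case $q=p^2$ of (3). Their sequel [5] treats means with a common sparse support, up to logarithmic factors. Sharp exponents are known in settings where the components can be estimated accurately [6, 7]; we do not determine such constants. The logarithm in $\Psi$ has the shape of the detection rate for sparse vectors [8, 9].

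**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $t\ge\log(eK/m)$ and $1\le q\le p^2$. There is a randomized estimator $\hat{\boldsymbol U}$, depending only on the data and $(r,m,q,s,t)$, such that whenever $\Theta^l\succeq sI\succ0$ for all $l$, every group has at least $m$ members, and*

$$s^2n\delta_q\ge C\psi(t),\tag{4}$$

*we have*

$$\mathbb P\big(\ell(\hat{\boldsymbol U},\boldsymbol U)\ge Ke^{-t}\big)\le e^{-t}.$$

*In particular, if $t\ge\log(eK)$, then $\mathbb P(MCR\ge\epsilon)\le e^{-t}$ for every $\epsilon>0$. If also $\Theta^l\preceq\tau I$ and $|\Theta^l-\Theta^{l'}|_0\le q$ for all $l,l'$, then (4) follows from $n\Delta^2\ge C\tau^4s^{-2}\psi(t)$.*

The theorem allows $n=1$, groups of size one, and precision matrices that are not themselves sparse.

*Proof.* For the last assertion, put $H=\Theta^{l'}-\Theta^l$. Then
$$\langle\Sigma^l-\Sigma^{l'},H\rangle=\operatorname{tr}(\Sigma^lH\Sigma^{l'}H)\ge\tau^{-2}\|H\|_F^2.$$
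Cauchy–Schwarz on the support of $H$ gives $\delta_q\ge\tau^{-4}\Delta^2$.

For the main assertion, rescale so that $s=1$, and keep only $n$ draws per category. Thus $\Sigma^l\preceq I$, $t\ge1$ and $r\le K/m\le e^{t-1}$. Steps 1–4 assume $m\ge6$. Set

$$h=\lfloor m/6\rfloor,\quad N=hn,\quad u=61t,\quad v=441hu,\quad \omega=\sqrt{u/n},\quad M=\lceil e^{8t}\rceil.$$

**1. The estimator.** Make $M$ perturbed copies of the data, by adding an independent $\mathcal N(0,I)$ vector to each observation in each copy.

Call a partition $\mathcal P$ of $[K]$ *admissible* if it has $r$ classes, each of size at least $m$. Order the classes by their smallest members. Cut the first $6h$ members of class $a$ into blocks $T_{a1},T_{a2},T_{a3}$ of size $2h$, and put $T_i=\bigcup_aT_{ai}$.

For each $i$, each pair $a<a'$ and each perturbed copy, apply the rule of Lemma 1 to the $2N$ observations from $T_{ai}$ and the $2N$ from $T_{a'i}$. The rule returns a symmetric $A$ with $\|A\|_F\le1$. Clip the eigenvalues of $A$ to $[-1/\omega,1/\omega]$, call the result $\bar A$, and put $B=\bar A/(4\omega)$. For each $i$, these matrices form a list $\mathcal B_i(\mathcal P)$ of length $\binom r2M$. Using the unperturbed data, define
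$$y_{ki}=(\langle B,S^k\rangle)_{B\in\mathcal B_i(\mathcal P)}.$$

Consider centres $\mu_{ai}$ with $\|\mu_{ai}-\mu_{a'i}\|_\infty\ge5$ for all $a\ne a'$ and all $i$. A category $k$ in class $a$ is a *misfit* if $\|y_{ki}-\mu_{ai}\|_\infty>1$ for some $i$ with $k\notin T_i$. Let $F(\mathcal P)$ be the least number of misfits over all such centres. The estimator is an admissible partition $\hat{\mathcal P}$ minimizing $F$.

**2. The objective at the true partition.** Call $k$ *noisy* for $\mathcal P$ if $|\langle B,S^k-\Sigma^{z_k}\rangle|>1$ for some $i$ with $k\notin T_i$ and some $B\in\mathcal B_i(\mathcal P)$. Let $\nu(\mathcal P)$ count the noisy categories, and let $\mathcal P^*$ be the true partition.

We have $N\ge mn/12$ and $v\le5000mt$. For large $C$, condition (4) therefore gives $N\delta_q\ge C_0\Psi(v)$, with $C_0$ from Lemma 1.

Fix $i$ and a pair of true groups, with covariance difference $\Gamma$. Apply Lemma 1, and then Lemma 2 with $\alpha=e^{-4t}$. Except with probability $2e^{-4t}$, some perturbed copy gives
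$$\langle A,\Gamma\rangle\ge\sqrt{v/N}=21\omega.$$
Since $(|x|-1/\omega)_+\le\omega x^2/4$, the nuclear norm of $A-\bar A$ is at most $\omega/4$. Also $\|\Gamma\|\le1$. Hence $\langle B,\Gamma\rangle\ge5$.

Over all $i$ and all pairs, the failure probability is at most $3r^2e^{-4t}\le e^{-t}/2$. Outside this event, the vectors $(\langle B,\Sigma^l\rangle)_{B\in\mathcal B_i(\mathcal P^*)}$ are allowed centres, so

$$F(\hat{\mathcal P})\le F(\mathcal P^*)\le\nu(\mathcal P^*).\tag{5}$$

**3. Uniform control of the noise.** We group partitions by their number of errors, a device familiar from block models [10]. For an integer $x\in[Ke^{-t},K]$, let $\mathcal Z_x$ consist of the admissible partitions with the following property: outside some set $E$ of $x$ categories, the class of $k$ is $f(z_k)$ for some map $f:[r]\to[r]$.

Classes outside the image of $f$ lie inside $E$, so there are at most $x$ of them. Rename each class in the image after one of its preimages. Then $f$ moves at most $x$ points, which leaves at most $r^{2x}$ choices of $f$. Counting also $E$ and the labels on $E$,
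$$|\mathcal Z_x|\le\binom Kxr^{3x}\le(e^{1+t}r^3)^x\le e^{4tx}.$$

Fix $\mathcal P$ and $i$, and condition on the added vectors and on the data in $T_i$. This fixes $\mathcal B_i(\mathcal P)$. Each of its matrices satisfies $2\omega\|B\|_F+2\omega^2\|B\|\le1$. By Lemma 4(a), the categories outside $T_i$ are made noisy by this list independently, each with probability at most $\pi=r^2Me^{-u}\le2e^{-2-51t}$. The binomial Chernoff bound gives
$$\mathbb P(\nu(\mathcal P)\ge x/2)\le3(6eK\pi/x)^{x/6}\le3e^{-8tx}.$$
Thus, except with probability $3\sum_{x\ge1}e^{-4tx}\le e^{-t}/2$,

$$\nu(\mathcal P)<x/2\quad\text{for all integers }x\in[Ke^{-t},K]\text{ and all }\mathcal P\in\mathcal Z_x.\tag{6}$$

**4. The misclassification error.** Assume (5) and (6), and fix optimal centres for $\hat{\mathcal P}$. Let $E$ be the set of categories that are misfits or noisy for $\hat{\mathcal P}$. Then
$$x:=|E|\le\nu(\mathcal P^*)+\nu(\hat{\mathcal P}).$$

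Take $k,k'\notin E$ in the same true group. The three sets $T_i$ are disjoint, so one of them contains neither $k$ nor $k'$. For that $i$ we have $\|y_{ki}-y_{k'i}\|_\infty\le2$. The centres of their classes are then within distance $4$, so the classes coincide. Hence, outside $E$, the estimated class is a function $f$ of the true group.

If $x\ge Ke^{-t}$, then both $\hat{\mathcal P}$ and $\mathcal P^*$ lie in $\mathcal Z_x$, and (6) gives $x<x$. So $x<Ke^{-t}<m$. Every estimated class therefore has a member outside $E$, and $f$ is a bijection. It follows that $\ell\le x<Ke^{-t}$.

**5. Small groups.** Let $m\le5$. We have $\delta_q\le\min(p,q)$ and $\Psi(mt)\ge q\log(1+p/q)\ge(\log2)\min(p,q)$. So (4) forces $mn\ge C\log2$, and $n\ge6$ for large $C$.

Split each category into six categories with $\lfloor n/6\rfloor$ draws each. The new problem has parameters $6K$ and $6m$. It satisfies (4) at $t'=t+\log6\le3t$, with $C/36$ in place of $C$. Apply steps 1–4, and give each original category the label of its first piece. Since $6Ke^{-t'}=Ke^{-t}$, the result follows after enlarging $C$. ☐

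**Theorem 1.2.** *For $0<s<\tau$ there is $c=c(s,\tau)>0$ with the following property. Let $8\le q\le p^2$, $d=\min(p,\lfloor q/2\rfloor)$, $2\le r\le2+e^{d/8}$, $K\ge2rm$, and $n_k=n$ for all $k$. Let $\mathcal M$ be the set of models with $r$ groups of size at least $m$ and*

$$sI\prec\Theta^l\prec\tau I,\qquad|\Theta^l-\Theta^{l'}|_0\le q,\qquad|\Theta^l|_0\le p+q/4,\qquad\Delta\ge\Delta_0>0.$$

*If $\Delta_0^2\le c\min\{\psi(t)/n,\ p,\ q\}$, then every estimator, randomized or not, satisfies:*

*(i) $\sup_{\mathcal M}\mathbb P(\ell\ge Ke^{-t})>e^{-t}$, provided $t\ge3\log(eK/m)$;*

*(ii) $\sup_{\mathcal M}\mathbb P(MCR>0)>Ke^{-t}$, provided $t\ge\max\{5,\log(2K)\}$.*

Every model in $\mathcal M$ has $\Delta^2\le\tau^2\min(p,q)$, so the caps $p$ and $q$ cost only a constant factor.

For the model of [1] with $\max(8,2p)\le b\le p^2$, take $q=\min(2b,p^2)$ in Theorem 1.1 and $q=b$ in Theorem 1.2. Under the stated conditions on $K$ and $r$, and subject to the cap $\Delta^2\lesssim p$, the threshold for exact recovery with failure probability $\alpha\le1/40$ is

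$$n\Delta^2\asymp\log\frac K\alpha+\frac bm\log\Big(1+\frac pb\sqrt{m\log\frac K\alpha}\Big).$$

For example, if $b\asymp p$, $m\asymp K$ and $\alpha$ is fixed, the threshold is $(1+p/K)\log K$. It contains no factor $\log p$.

*Proof of Theorem 1.2.* In both parts $t\ge5$. Rescale so that $s<1<\tau$, and fix $\kappa\in(0,1/2]$ with $s<(1+\kappa)^{-1}$ and $(1-\kappa)^{-1}<\tau$. All covariances below satisfy $\|\Sigma-I\|\le\kappa$. For two such matrices,
$$\|\Sigma^{-1}-\Sigma'^{-1}\|_F\ge\tfrac49\|\Sigma-\Sigma'\|_F.$$
It is therefore enough to keep the covariances $3\Delta_0$ apart. Write $P_\Sigma=\mathcal N(0,\Sigma)^{\otimes n}$ for the law of one category.

**1. A prior for one group.** We construct a random $\Sigma$ such that $3\Delta_0\le\|\Sigma-I\|_F\le40\Delta_0$, and $\Sigma^{-1}-I$ has at most $q/2$ nonzero entries, at most $q/4$ of them off the diagonal. It will also satisfy

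$$\mathcal K_{2m}\le mt/4,\qquad\text{where }\ \mathcal K_j=KL\big(\mathbb E P_\Sigma^{\otimes j}\,\big\|\,P_I^{\otimes j}\big).\tag{7}$$

Put $w=\log(1+p\sqrt{mt}/q)$, and take $p_0,C_1$ from Lemma 3.

Suppose first that $qw\le p_0mt$. Let $\Sigma$ be the identity with $3\Delta_0/\sqrt d$ added to its first $d$ diagonal entries. For small $c$ we have $\|\Sigma-I\|\le\kappa$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
$$\mathcal K_{2m}\le\tfrac92mn\Delta_0^2\le\tfrac92c(1+p_0)mt\le mt/4.$$

Suppose next that $qw>p_0mt$. Then $p>p_0$, because $qw\le p\sqrt{mt}$. Also $mn\Delta_0^2\le2cqw$. Apply Lemma 3 with
$$L=\lfloor q/8\rfloor\ge q/16,\qquad\varepsilon^2=144\Delta_0^2/L,\qquad N=2mn.$$
Its hypotheses hold for small $c$, and $5N\varepsilon^2\le c'w$ with $c'=46080c\le1$. By convexity,
$$e^{c'w}-1\le c'(e^w-1)=c'p\sqrt{mt}/q.$$
So the divergence in Lemma 3(c) is at most $C_1c'^2mt\le mt/20$.

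Now condition the prior on the event of Lemma 3(b), which gives the Frobenius bounds. For a mixture of two laws, the weighted average of their divergences from a reference exceeds the divergence of the mixture by a mutual information, which is at most $\log2$. Hence $\mathcal K_{2m}\le\frac87(mt/20+\log2)\le mt/4$. This proves (7).

**2. The cost of one more category.** Under $\mathbb EP_\Sigma^{\otimes j}$ the categories are exchangeable, so their joint differential entropy has nonincreasing increments in $j$. The sequence $\mathcal K_j$ is a linear function of $j$ minus this entropy, and is therefore convex. By the chain rule,

$$KL\big(\mathbb EP_\Sigma^{\otimes(m+1)}\,\big\|\,(\mathbb EP_\Sigma^{\otimes m})\otimes P_I\big)=\mathcal K_{m+1}-\mathcal K_m\le\frac{\mathcal K_{2m}-\mathcal K_m}m\le\frac t4.\tag{8}$$

**3. The competing models.** Group 1 is $\{1,\dots,m\}$ and has covariance $\Sigma$. Groups $3,\dots,r$ have $m$ members each. Their covariances are diagonal, with the first $d$ entries in $\{1+\kappa/2,1+\kappa\}$ and the others equal to $1$. By Lemma 4(e) they can be chosen $\kappa\sqrt d/4$ apart. They are at distance at least $\kappa\sqrt d/2$ from $I$, and at least $\kappa\sqrt d/2-40\Delta_0$ from $\Sigma$. For small $c$, all these distances exceed $3\Delta_0$.

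Group 2 has covariance $I$ and contains the remaining categories, of which there are at least $K/2+m$. Let $\mathbb P_0$ be the law of the data, averaged over $\Sigma$. For $k$ in group 2, let $\mathbb P_k$ be the law after moving $k$ to group 1. All the models involved lie in $\mathcal M$, and (8) gives $KL(\mathbb P_k\|\mathbb P_0)\le t/4$.

**4. Proof of (i).** Let $R=\sup_{\mathcal M}\mathbb E\ell$. Permute the categories uniformly at random before running the estimator, and undo the permutation afterwards. By exchangeability within groups, any given category is then misclassified with probability at most $R/m$.

Test $\mathbb P_0$ against $\mathbb P_k$ by asking whether categories $1$ and $k$ receive the same label. Each error probability is at most $2R/m$. Lemma 4(d) yields $R\ge(m/8)e^{-t/4}$.

If (i) failed, we would have $R\le2Ke^{-t}$, and so $e^{3t/4}\le16K/m$. This contradicts $t\ge3\log(eK/m)$ and $K/m\ge4$.

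**5. Proof of (ii).** Suppose exact recovery always fails with probability at most $Ke^{-t}\le1/2$. Let $E_k$ be the event that the estimator returns the partition underlying $\mathbb P_k$. These events are disjoint, and each is a failure under $\mathbb P_0$. Hence some $k$ has $\mathbb P_0(E_k)\le2e^{-t}$, while $\mathbb P_k(E_k)\ge1/2$. Data processing gives
$$t/4\ge\tfrac12(t-\log2)-\log2,$$
which is false for $t\ge5$. ☐

**Proposition 1.3.** *Suppose $sI\preceq\Theta^l\preceq\tau I$ and $|\Theta^l|_0<b\le p^2$ for all $l$, with $b$ an integer.*

*(a) For constants $C,c>0$ depending only on $s,\tau$, every minimizer of (1) has $MCR=0$, except with probability at most*
$$\exp\{CKb\log(ep^2/b)-cn\min(\Delta^2,1)\}.$$

*(b) If $n_k<p$ and $p+n_k(n_k+1)<b$ for some $k$, then (1) is unbounded below.*

Since $s^4p^2\delta\le\Delta^2$ and $\delta\le1/(s^2p)$, we have $\min(\Delta^2,1)\gtrsim p^2\delta^2$. The bound in (a) is thus at most $\exp\{p^2(CK-cn\delta^2)\}$ for a smaller $c$. This implies (2), with constants depending on $s$ and $\tau$.

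*Proof.* (a) Let $\eta_k$ be the supremum of $\langle A,S^k-\Sigma^{z_k}\rangle$ over symmetric $A$ with $\|A\|_F\le1$ and $|A|_0\le2b$. Put $H=b\log(ep^2/b)$. These matrices lie in at most $e^{2H}$ subspaces of dimension at most $2b$. Lemma 4(a), applied to a $1/2$-net in each, gives $\mathbb P(\eta_k>y)\le e^{CH-cny^2}$ for $0\le y\le1$.

Integrating the tail gives $\mathbb E\exp\{\frac c2n\min(\eta_k^2,1)\}\le1+e^{CH}$. By independence and Markov's inequality, for any fixed $c_2\in(0,1)$,
$$\sum_k\eta_k^2<c_2\min(\Delta^2,1)$$
holds outside an event whose probability has the stated form.

Let $\Theta$ be feasible, put $\rho=\|\Theta-\Theta^{z_k}\|_F$, and let $\lambda_i$ be the eigenvalues of $\Sigma^{z_k}\Theta-I$, so that $\|\lambda\|_2\ge\rho/\tau$. We use $x-\log(1+x)\ge\frac14\min(x^2,|x|)$ for $x>-1$. The $k$-th term of (1) at $\Theta$, minus its value at the truth, is at least
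$$\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)-\eta_k\rho\ \ge\ c_3\min(\rho^2,\rho)-\eta_k\rho\ \ge\ \frac{c_3}2\min(\rho^2,\rho)-\frac{\eta_k^2}{2c_3}.$$
Here $c_3=c_3(\tau)>0$, and the last step needs $\eta_k\le c_3/2$.

If $MCR>0$, two categories from different groups share a fitted matrix, so one of them has $\rho\ge\Delta/2$. For small $c_2$, the sum over $k$ is then positive. Such a point is not a minimizer.

(b) The leading principal block of $S^k$ of size $n_k+1$ is singular. So some unit vector $a$, supported on $n_k+1$ coordinates, has $a^TS^ka=0$. Put $k$ alone in a class with matrix $I+xaa^T$, and keep the other matrices fixed. This is feasible for large $x$, and the $k$-th term equals $\operatorname{tr}S^k-\log(1+x)\to-\infty$. ☐

### Useful lemmas

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $0\preceq\Sigma,\Sigma'\preceq I$, $\Gamma=\Sigma-\Sigma'$ and $v\ge1$, and suppose $N\|\Gamma\|_{(q)}^2\ge C_0\Psi(v)$. Take $2N$ independent draws from each of $\mathcal N(0,\Sigma+I)$ and $\mathcal N(0,\Sigma'+I)$. A rule depending only on $(N,p,q,v)$ returns a symmetric $A$ with $\|A\|_F\le1$ such that*
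$$\mathbb P\big(\langle A,\Gamma\rangle\ge\sqrt{v/N}\big)\ge3/4.$$

*Proof.* Halve both samples to form two independent differences $Y,Y'$ of sample covariances. Each has mean $\Gamma$, and $\operatorname{Var}\langle B,Y\rangle\le16\|B\|_F^2/N$ for symmetric $B$. Write
$$\Psi=\Psi(v),\qquad g=\|\Gamma\|_{(q)}^2\le q,\qquad w=\log(1+p\sqrt v/q),\qquad\lambda^2=\frac{C_0w}{18N}.$$

If $q\ge p\sqrt v$, let $J=[p]^2$. Otherwise let $J=\{(i,j):|Y'_{ij}|>2\lambda\}$. A subscript $J$ sets the entries outside $J$ to zero. The rule returns $A=Y_J/\|Y_J\|_F$, or $A=0$ if $Y_J=0$.

Put $V=N\|\Gamma_J\|_F^2$. We claim that, with probability at least $0.95$,

$$V\ge C_0\Psi/4\qquad\text{and}\qquad|J|\le V+4\Psi^2/v.\tag{9}$$

If $q\ge p\sqrt v$, this always holds, because $\Psi\ge qw\ge(\log2)p\sqrt v$.

Otherwise $w\ge\log2$ and $\lambda^2\le g/(18q)\le1$. For large $C_0$ we have $N\lambda^2\ge1$, and Lemma 4(a) gives
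$$\mathbb P(|Y'_{ij}-\Gamma_{ij}|\ge\lambda)\le4e^{-N\lambda^2/256}\le e^{-2w}/100.$$

Among the $q$ largest entries of $\Gamma$, those below $3\lambda$ in absolute value carry squared mass at most $g/2$. Of the others, the expected squared mass missed by $J$ is at most $g/100$. So $\|\Gamma_J\|_F^2\ge g/4$ with probability at least $0.96$.

Next, $p^2e^{-2w}\le q^2/v$. With probability at least $0.99$, at most $q^2/v$ entries of $Y'$ therefore deviate from their means by $\lambda$ or more. Every other index in $J$ has $|\Gamma_{ij}|>\lambda$. Thus
$$|J|\le\|\Gamma_J\|_F^2/\lambda^2+q^2/v\le V+4\Psi^2/v,$$
and (9) is proved.

Condition on $Y'$ satisfying (9). By Chebyshev's inequality, $\langle Y_J,\Gamma\rangle\ge V/(2N)$ except with probability $64/V\le256/C_0$. By Markov's inequality, $\|Y_J\|_F^2\le10(V+16|J|)/N$ except with probability $0.1$. On both events, for large $C_0$,
$$N\langle A,\Gamma\rangle^2\ge\frac{V^2}{40(17V+64\Psi^2/v)}\ge\frac{v}{40(68/C_0+1024/C_0^2)}\ge v,$$
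and $\langle A,\Gamma\rangle>0$. The total failure probability is at most $0.15+256/C_0\le1/4$. ☐

The next lemma turns a constant success probability into a high one without using more data. Its Lipschitz step is the one behind randomized smoothing [11].

**Lemma 2.** *Let $X$ be a centred Gaussian vector with covariance at most $I$. Let $Z_1,\dots,Z_M$ be independent $\mathcal N(0,I)$ vectors, independent of $X$. Suppose $\mathbb P(X+Z_1\in G)\ge3/4$ for a Borel set $G$. If $0<\alpha\le1/2$ and $M\ge\alpha^{-2}$, then*
$$\mathbb P(X+Z_j\notin G\text{ for all }j)\le2\alpha.$$

*Proof.* Put $g(x)=\mathbb P(x+Z_1\in G)$. Either $g\equiv1$ and we are done, or $0<g<1$ everywhere. The Neyman–Pearson lemma gives
$$g(x')\ge\Phi\big(\Phi^{-1}(g(x))-\|x-x'\|_2\big).$$
Hence $\Phi^{-1}(g(X))$ is a $1$-Lipschitz function of a standard Gaussian vector. By Markov's inequality, $\mathbb P(g(X)\ge1/2)\ge1/2$. Lemma 4(b) now gives $\mathbb P(g(X)<\alpha)\le\alpha$. Therefore $\mathbb E(1-g(X))^M\le\alpha+e^{-M\alpha}\le2\alpha$. ☐

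The lower bound needs a sparse inverse whose covariance is hard to distinguish from $I$, even when it is far from $I$ in Frobenius norm. We add one random edge at a time, so that the covariance is a martingale, and add up the Wasserstein costs of the steps. The spectrum is controlled by the barrier of Batson, Spielman and Srivastava [12], used along a random walk as in Reis and Rothvoss [13].

**Lemma 3.** *For $\kappa\in(0,1/2]$ there are $c_1,C_1>0$ and $p_0\ge2$, depending only on $\kappa$, with the following property. Let $p\ge p_0$, $0<\varepsilon\le c_1$, and let $L\ge1$ be an integer with $L\varepsilon^2\le c_1p$. There is a random symmetric matrix $\Sigma$ such that:*

*(a) $\|\Sigma-I\|\le\kappa$, and $\Sigma^{-1}-I$ is supported on a union of at most $L$ principal $2\times2$ blocks;*

*(b) with probability at least $7/8$, $\ L\varepsilon^2/16\le\|\Sigma-I\|_F^2\le11L\varepsilon^2$;*

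*(c) for every $N\ge1$,*
$$KL\big(\mathbb E\,\mathcal N(0,\Sigma)^{\otimes N}\,\big\|\,\mathcal N(0,I)^{\otimes N}\big)\le C_1\frac{L^2}{p^2}\big(e^{5N\varepsilon^2}-1\big)^2.$$

*Proof.* Here $C$ denotes constants depending only on $\kappa$. For a pair $e=\{i,i'\}$ of distinct indices, let $J_e$ have ones at $(i,i')$ and $(i',i)$ and zeros elsewhere.

**1. The walk.** Start from $\Sigma_0=I$ and $\beta_0=\kappa/2$. Put $X_j=\Sigma_j-I$ and
$$\varphi_j=\operatorname{tr}(\beta_jI-X_j)^{-1}+\operatorname{tr}(\beta_jI+X_j)^{-1},\qquad\varphi_0=4p/\kappa.$$
We will maintain $\|X_j\|<\beta_j\le\kappa$.

If $\varphi_j>16\varphi_0$, the walk is frozen and nothing changes afterwards. Otherwise set $\beta_{j+1}=\beta_j+\eta$, where $\eta=C_2\varepsilon^2/p$ and $C_2=C_2(\kappa)$ is fixed in step 2. For small $c_1$ we have $L\eta\le\kappa/2$. Define
$$R_\pm=(\beta_{j+1}I\mp X_j)^{-1}.$$

The positive definite matrix $\Sigma_j(R_++R_-)\Sigma_j$ has trace at most $144p/\kappa$. So at least $3p/4$ of its diagonal entries are at most $576/\kappa$. Let $\mathcal E_j$ be the set of pairs of such indices; then $|\mathcal E_j|\ge p^2/8$. Draw $e$ uniformly from $\mathcal E_j$, draw an independent uniform sign $\sigma$, and set
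$$\Sigma_{j+1}=\Sigma_j+\sigma\varepsilon H_e,\qquad H_e=\Sigma_jJ_e\Sigma_j.$$
The output is $\Sigma=\Sigma_L$.

**2. Proof of (a).** Let $R$ be $R_+$ or $R_-$, and let $a_i$ be the $i$-th column of $R^{1/2}\Sigma_j$. Put
$$Y=\varepsilon R^{1/2}H_eR^{1/2}=\varepsilon(a_ia_{i'}^T+a_{i'}a_i^T).$$
By the choice of $\mathcal E_j$, $\|Y\|\le1152\varepsilon/\kappa\le1/2$. Hence
$$\beta_{j+1}I\mp X_{j+1}=R^{-1/2}(I\mp\sigma Y)R^{-1/2}\succ0,$$
which maintains the spectral bound. Moreover,
$$\Sigma_{j+1}^{-1}-\Sigma_j^{-1}=-\sigma\varepsilon J_e(I+\sigma\varepsilon\Sigma_jJ_e)^{-1}.$$
This matrix is symmetric and its rows outside $e$ vanish, so it is supported on $e\times e$. This proves (a).

We also bound the probability of freezing. Averaging over the sign,
$$\mathbb E_\sigma\operatorname{tr}(\beta_{j+1}I\mp X_{j+1})^{-1}=\operatorname{tr}\big(R(I-Y^2)^{-1}\big)\le\operatorname{tr}R+2\operatorname{tr}(RY^2).$$
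Here $\operatorname{tr}(RY^2)\le2\varepsilon^2\big(\|R^{1/2}a_i\|_2^2\|a_{i'}\|_2^2+\|R^{1/2}a_{i'}\|_2^2\|a_i\|_2^2\big)$. Averaging over $e$ gives
$$2\,\mathbb E_e\operatorname{tr}(RY^2)\le\frac{32\varepsilon^2}{p^2}\operatorname{tr}(\Sigma_jR^2\Sigma_j)\operatorname{tr}(\Sigma_jR\Sigma_j)\le\frac{C_2\varepsilon^2}p\operatorname{tr}R^2,$$
with $C_2=10368/\kappa$. On the other hand, $1/y-1/(y+\eta)\ge\eta/(y+\eta)^2$ for $y>0$, so
$$\operatorname{tr}R_++\operatorname{tr}R_-\le\varphi_j-\eta(\operatorname{tr}R_+^2+\operatorname{tr}R_-^2).$$
Thus $\varphi_j$ is a nonnegative supermartingale, and the walk freezes with probability at most $1/16$.

**3. Proof of (b).** At an unfrozen step,
$$\|X_{j+1}\|_F^2-\|X_j\|_F^2=\varepsilon^2\|H_e\|_F^2+2\sigma\varepsilon\langle X_j,H_e\rangle,\qquad\tfrac18\le\|H_e\|_F^2\le\tfrac{81}8.$$
The last term is a martingale difference, so $\mathbb E\|X_j\|_F^2\le11L\varepsilon^2$. Since $\langle X_j,H_e\rangle=2(\Sigma_jX_j\Sigma_j)_{ii'}$, the conditional variance of that term is at most $C\varepsilon^2\|X_j\|_F^2/p^2$.

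The sum of the martingale differences therefore has variance at most $CL^2\varepsilon^4/p^2$. For large $p_0$, it is at most $L\varepsilon^2/16$ in absolute value with probability at least $15/16$. Together with the bound on freezing, this proves (b).

**4. The cost of one step.** Condition on the past at an unfrozen step. Put $\Sigma_j^\circ=\Sigma_j-I/4$ and $V=\Sigma_j(\Sigma_j^\circ)^{-1}\Sigma_j$. The spectrum of $\Sigma_j$ lies in $[1/2,3/2]$, so $\|V\|\le2$. We compare
$$\gamma=\mathcal N(0,\Sigma_j^\circ)^{\otimes N}\qquad\text{and}\qquad\gamma'=\mathbb E_{e,\sigma}\,\mathcal N(0,\Sigma_j^\circ+\sigma\varepsilon H_e)^{\otimes N}.$$

Let $f_S$ be the density of $\mathcal N(0,S)$. For symmetric $B,B'$ of norm below one, a Gaussian integral gives $\int f_{I+B}f_{I+B'}/f_I=\det(I-BB')^{-1/2}$. After whitening, and with $(e',\sigma')$ an independent copy of $(e,\sigma)$, we obtain
$$1+\chi^2(\gamma'\|\gamma)=\mathbb E\det\big(I-\sigma\sigma'\varepsilon^2J_eVJ_{e'}V\big)^{-N/2}.$$

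Write $\xi=\operatorname{tr}(J_eVJ_{e'}V)$, and let $V_{ee'}$ be the $2\times2$ block of $V$ with rows $e$ and columns $e'$. The determinant reduces to one of size two, and equals
$$1-\sigma\sigma'\varepsilon^2\xi+\varepsilon^4(\det V_{ee'})^2\ \ge\ 1-\sigma\sigma'\varepsilon^2\xi.$$
The number $\xi$ is twice the $e'$ entry of $VJ_eV$. So $|\xi|\le8$ and $\sum_{e'}\xi^2\le2\|VJ_eV\|_F^2\le64$, whence $\mathbb E\xi^2\le512/p^2$.

For $0\le y\le1/2$, Taylor's formula gives
$$\tfrac12\big[(1-y)^{-N/2}+(1+y)^{-N/2}\big]\le1+2N^2y^2e^{Ny}.$$
Take $y=\varepsilon^2|\xi|$. Using Lemma 4(c) and $KL\le\chi^2$, we conclude that

$$W_2^2(\gamma',\gamma)\le\tfrac52\chi^2(\gamma'\|\gamma)\le\frac{CN^2\varepsilon^4e^{8N\varepsilon^2}}{p^2}\le\frac{C\big(e^{5N\varepsilon^2}-1\big)^2}{p^2}.\tag{10}$$

**5. Proof of (c).** Let $\mu_j=\mathbb E\,\mathcal N(0,\Sigma_j^\circ)^{\otimes N}$. Frozen steps cost nothing. Averaging the couplings behind (10) over the past shows that $W_2^2(\mu_{j+1},\mu_j)$ obeys the final bound in (10). By the triangle inequality,
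$$W_2(\mu_L,\mu_0)\le CL\big(e^{5N\varepsilon^2}-1\big)/p.$$

The two laws in (c) are $\mu_L$ and $\mu_0$, each convolved with $\mathcal N(0,I/4)$ on $\mathbb R^{Np}$. We have $KL(\mathcal N(x,I/4)\|\mathcal N(y,I/4))=2\|x-y\|_2^2$. Joint convexity of $KL$, applied to an optimal coupling, bounds the divergence in (c) by $2W_2^2(\mu_L,\mu_0)$. ☐

**Lemma 4.** *The following standard facts hold.*

*(a) Let $S$ be the sample covariance of $n$ independent draws from $\mathcal N(0,\Sigma)$ with $\Sigma\preceq aI$. For symmetric $B$ and $u>0$,*
$$\mathbb P\Big(|\langle B,S-\Sigma\rangle|>2a\|B\|_F\sqrt{u/n}+2a\|B\|u/n\Big)\le2e^{-u}.$$

*(b) If $Z$ is standard Gaussian, $f$ is $1$-Lipschitz and $\mathbb P(f(Z)\ge0)\ge1/2$, then $\mathbb P(f(Z)<-y)\le\Phi(-y)$ for $y\ge0$.*

*(c) If $\gamma$ is Gaussian with covariance at most $aI$, then $W_2^2(\mu,\gamma)\le2a\,KL(\mu\|\gamma)$ for every law $\mu$.*

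*(d) The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-KL(P\|P')}$.*

*(e) The cube $\{0,1\}^d$ contains at least $e^{d/8}$ points with pairwise Hamming distances at least $d/4$.*

*Proof.* For (a), diagonalize to obtain a sum $\sum_i\lambda_i(Z_i^2-1)$ with independent standard normal $Z_i$. Its log moment generating function is at most $\theta^2\|\lambda\|_2^2/(1-2|\theta|\|\lambda\|_\infty)$ when $2|\theta|\|\lambda\|_\infty<1$, and the tail bound follows as in [14, Section 2.4]. Part (b) is the Gaussian isoperimetric inequality [14, Chapter 10]. Part (c) is Talagrand's inequality [15]. Part (d) is the Bretagnolle–Huber inequality [16, Theorem 2.2]. Part (e) is the Varshamov–Gilbert bound [17, Lemma 4.7]. ☐

### References

[1] J. Hu. Graphic Lasso: Clustering accuracy for precision matrix model. Note, January 30, 2021.

[2] B. Hao, W. W. Sun, Y. Liu, G. Cheng. Simultaneous clustering and estimation of heterogeneous graphical models. arXiv:1611.09391.

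[3] T. T. Cai, L. Zhang. A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. arXiv:1912.02872.

[4] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. COLT, 2024.

[5] B. Even, C. Giraud, N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

[6] X. Chen, A. Y. Zhang. Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

[7] M. Dreveton, A. Gözeten, M. Grossglauser, P. Thiran. Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.

[8] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

[9] O. Collier, L. Comminges, A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 2017.

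[10] A. Y. Zhang, H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 2016.

[11] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[12] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[13] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.

[14] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[15] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
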